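# Optimizing over all strategies: near-optimal Gaussian matrix mechanisms for unions of Kronecker products

Claude

*Autonomous unpublished manuscript*

## Abstract

The High-Dimensional Matrix Mechanism (HDMM) scales to large domains by searching restricted families of strategies. We show that for Gaussian noise the restriction can be removed. Let the workload be a union of $k$ Kronecker products of arbitrary real matrices, over a domain of size $n=n_1\cdots n_d$. We give a randomized algorithm that selects a strategy, measures it, and reconstructs an unbiased estimate of the data vector. With high probability, its expected total squared error is within a factor $1+\eta$ of the optimum over *all* strategies. After preprocessing the individual factors, it uses $\tilde O(k^{5/2}\eta^{-5}\,n\sum_i n_i)$ exact arithmetic operations. This is the cost bound for a single Kronecker matrix-vector product, times a polynomial in $k$, $1/\eta$ and $\log n$. A similar result holds for maximum variance, with a cost that also depends on the number of queries. Under the Strong Exponential Time Hypothesis, approximating the optimal error within any constant factor requires time $n^{1-o(1)}$.

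## 1 Introduction

Statistical agencies publish large collections of counts that overlap heavily and are fixed well before the data is tabulated. Under differential privacy, the accuracy of such a release depends on how well the noise exploits the overlap. The matrix mechanism [2] does so in three steps. It **selects** a set of strategy queries, **measures** them with noise, and **reconstructs** the requested counts, which are called the workload.

For Gaussian noise, selecting the best strategy is a convex problem. Its variable is an $n\times n$ matrix, where $n$ is the number of possible records, and standard solvers spend $O(n^3)$ time per iteration [4, 5]. This is out of reach for most multi-attribute schemas.

McKenna, Miklau, Hay and Machanavajjhala [1] observed that realistic workloads are unions of Kronecker products. A Kronecker product of square factors can be multiplied by a vector in time $O(n\sum_i n_i)$, where the $n_i$ are the attribute sizes. Their mechanism, HDMM, keeps this efficiency by searching three families of strategies: single products, unions of products, and weighted marginals.

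This leaves two gaps. Nothing guarantees that these families contain a nearly optimal strategy for a given union. In addition, for union strategies HDMM has no efficient least squares step, so its answers need not be consistent with one data vector. Later work obtained optimal mechanisms for marginals and for circular product queries [9, 10]. For general unions, the algorithms we know of that guarantee near-optimal error still treat the workload as an explicit matrix.

### Overview of approach and contributions

We close both gaps for Gaussian noise. Running times count exact arithmetic operations, and optimality is among matrix mechanisms.

- **Every union of Kronecker products (Theorem 3).** After preprocessing the factors, a mechanism with total squared error within $1+\eta$ of optimal can be selected and run in time $\tilde O(k^{5/2}\eta^{-5}n\sum_i n_i)$. Its answers are consistent. We assume nothing about the symmetry, sparsity or conditioning of the factors. For fixed $\eta$, the time is $n^{1+o(1)}$ whenever $k$ and the $n_i$ are $n^{o(1)}$. We also handle maximum variance, without the consistency guarantee.

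- **Improving an approximate mechanism (Theorem 2).** The result follows from a general reduction. Any mechanism within a factor $\alpha$ of optimal can be improved to a factor $1+\eta$, using $\mathrm{poly}(\alpha,1/\eta)$ triangular solves with its Gram matrices, up to logarithmic factors. These solves are cheap for Kronecker products and for sparse matrices.

- **A lower bound (Theorem 4).** HDMM selects its strategy without enumerating the domain, while our algorithm does enumerate it. Under the Strong Exponential Time Hypothesis (SETH), time $n^{1-o(1)}$ is necessary even to approximate the optimal error within a constant.

The main obstacle is conditioning. The optimal strategy is a fractional power of a matrix whose spectrum spans many scales, so ordinary iterative methods converge slowly. Our main idea is to use the *triangular part* of the Gram matrix of an approximate strategy as a preconditioner. It has small nuclear norm, and every shifted system in it is solved exactly by substitution. We show that it dominates the workload once we remove a piece that can be answered with negligible error.

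### Organization

Sections 2 and 3 give background. Section 4 introduces triangular sweeps. Section 5 optimizes against a fixed distribution of records, and Section 6 passes to worst-case sensitivity. Section 7 treats unions of Kronecker products, and Section 8 gives the lower bound. Related work is in Section 9. Disjunctive queries and the longer proofs are in the appendix.

## 2 Data model and query representation

### 2.1 Notation

We write $\|M\|$, $\|M\|_F$ and $\|M\|_*$ for the operator, Frobenius and nuclear norms. The largest Euclidean norm of a column is $\|M\|_{\rm col}$, and that of a row is $\|M\|_{\rm row}$. We often use $\|UV\|_*\le\|U\|_F\|V\|_F$. For a vector $\mu$, $D_\mu$ is the diagonal matrix with diagonal $\mu$. Blocks placed side by side are written $[M,M']$, and stacked blocks are written $[M;M']$. For symmetric matrices, $M\approx_\theta M'$ means $(1-\theta)M'\preceq M\preceq(1+\theta)M'$.

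A matrix can be *applied* in time $T$ if it and its transpose can each be multiplied by a vector in time $T$. All large matrices in this paper are represented by such procedures. Real arithmetic, elementary functions and Gaussian samples have unit cost. The notation $\tilde O$ hides factors polylogarithmic in the dimensions and in the other parameters, including the inverse of the failure probability $\beta$.

### 2.2 Data and workloads

A record is a tuple $t\in[n_1]\times\dots\times[n_d]$, where each $n_i\ge2$. There are $n=\prod_i n_i$ possible records, so $d\le\log_2 n$. The data vector $x\in\mathbb R^n$ counts how often each record occurs. A workload is a nonzero matrix $W\in\mathbb R^{m\times n}$, and its answers are $Wx$.

**Definition 1 (Union of Kronecker products [1]).** A union of $k$ Kronecker products is a workload
$$W=[W^{(1)};\dots;W^{(k)}],\qquad W^{(j)}=W^{(j)}_1\otimes\dots\otimes W^{(j)}_d,$$
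where each factor $W_i^{(j)}$ is an explicit nonzero real matrix with $n_i$ columns. We put $r_i=\max_j\operatorname{rank}W_i^{(j)}$ and $r=\sum_i r_i\le\sum_i n_i$.

Weights on the terms are absorbed into the factors.

## 3 Privacy background

### 3.1 The matrix mechanism

A mechanism is $(\epsilon,\delta)$-differentially private if adding or removing one record raises the probability $p$ of any event to at most $e^\epsilon p+\delta$. Let $g$ be a standard Gaussian vector. There is a noise scale $\sigma=\sigma(\epsilon,\delta)$ such that releasing $y=Ax+\sigma g$ is $(\epsilon,\delta)$-differentially private whenever $\|A\|_{\rm col}\le1$ [22].

If $W=BA$, then $By$ is an unbiased estimate of $Wx$. Its expected total squared error is $\sigma^2\|B\|_F^2$, and its maximum variance is $\sigma^2\|B\|_{\rm row}^2$.

**Definition 2 (Optimal error).** Up to the factor $\sigma^2$, the optimal errors are the squares of
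$$\gamma_F(W)=\min_{W=BA}\|B\|_F\|A\|_{\rm col},\qquad \gamma_2(W)=\min_{W=BA}\|B\|_{\rm row}\|A\|_{\rm col}.$$

The matrix $WA^+=BAA^+$ has rows no longer than those of $B$. Hence $\gamma_F(W)^2$ is the optimum of the unrestricted strategy selection problem in [1, Problem 1].

If $EA=I$, then $\hat x=Ey$ is an unbiased estimate of the data vector. The answers $W\hat x$ are then consistent, and they correspond to $B=WE$.

Our selection algorithms use randomness that is independent of the data, and they ensure $\|A\|_{\rm col}\le1$ with probability $1-\beta$. The resulting mechanisms are therefore $(\epsilon,\delta+\beta)$-differentially private.

### 3.2 Lower bounds on error

**Proposition 1 (Weighted SVD bound [5, 7, 8]).** With $\mu$ and $\nu$ ranging over probability distributions on the columns and the rows respectively,
$$\gamma_F(W)=\max_\mu\|WD_\mu^{1/2}\|_*,\qquad\gamma_2(W)=\max_{\nu,\mu}\|D_\nu^{1/2}WD_\mu^{1/2}\|_* .$$

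Taking $\mu$ uniform gives the SVD bound of Li and Miklau [3]. Taking product distributions shows that, for $\gamma\in\{\gamma_F,\gamma_2\}$,
$$\gamma(W_1\otimes\dots\otimes W_d)\ge\prod_i\gamma(W_i).\tag{1}$$
For a union, we have no such description of the maximizing distribution. Our algorithms therefore work with arbitrary weights on the records.

## 4 Triangular sweeps over implicit matrices

For a symmetric matrix $K$, let $\operatorname{tri}(K)$ be its strictly lower triangular part plus half its diagonal. Thus $\operatorname{tri}(K)+\operatorname{tri}(K)^T=K$.

**Definition 3 (Sweep cost).** A *sweep* of a positive semidefinite matrix $K$ applies either $\operatorname{tri}(K)$ or $(D+\operatorname{tri}(K))^{-1}$, for a given positive diagonal matrix $D$. A factorization $UV$ has *sweep cost* $T$ if $T$ is at least each dimension of $U$ and $V$, and each of the following takes time $O(T)$:

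- applying $U$ or $V$;
- computing the diagonal of $UU^T$ or of $V^TV$;
- a sweep of $UU^T$ or of $V^TV$.

For diagonal $S$ we have $\operatorname{tri}(SKS)=S\operatorname{tri}(K)S$. So *the sweep cost is unchanged when the rows of $U$ and the columns of $V$ receive arbitrary positive weights*, even though such weights destroy Kronecker structure.

**Example 1 (Sparse factorizations).** Let $V$ have columns $v_t$. Forward substitution solves $(D+\operatorname{tri}(V^TV))z=b$ by
$$z_t=\frac{b_t-\langle v_t,\sum_{t'<t}z_{t'}v_{t'}\rangle}{D_{tt}+\|v_t\|^2/2}.$$
The inner sum can be maintained as $t$ increases, and the other sweeps are similar. The sweep cost of an explicit factorization is therefore at most its number of nonzero entries plus its dimensions.

Kronecker products can be dense, but substitution in them can be carried out in blocks.

**Lemma 1 (Kronecker sweeps).** Let $K=\sum_{j=1}^k\bigotimes_i (A_i^{(j)})^TA_i^{(j)}$, where $A_i^{(j)}$ has $n_i$ columns and at most $r_i$ rows. With the indices in lexicographic order, a sweep of $K$ takes time $O(knr\log 2n)$.

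The next lemma explains why sweeps are useful. A single sweep suppresses all the large singular values of a matrix, however widely they are spread.

**Lemma 2 (Cut-off).** Let $L$ be an upper or lower triangular matrix with $L+L^T=V^TV$. For $a>0$, the matrix $R=(I+aL)^{-1}$ satisfies
$$\|R\|\le1,\qquad\|VR\|\le a^{-1/2},\qquad\|I-R\|_F\le a^{1/2}\|V\|_F .$$

*Proof.* We have $(I+aL)^T(I+aL)\succeq I+aV^TV$. Multiplying by $R^T$ and $R$ gives $I\succeq R^TR+a(VR)^T(VR)$, which proves the first two bounds.

Since $L$ is triangular, $R_{tt}=1/(1+aL_{tt})\ge1-aL_{tt}$. Since $\|R\|\le1$, we also have $\|R\|_F^2\le\operatorname{tr}I$. Therefore
$$\|I-R\|_F^2=\operatorname{tr}I-2\operatorname{tr}R+\|R\|_F^2\le2\sum_t(1-R_{tt})\le2a\operatorname{tr}L=a\|V\|_F^2.\qquad\square$$

## 5 Optimizing for a fixed distribution of records

Suppose for now that sensitivity is averaged over a distribution $\mu$ instead of maximized over records. The task is then to factor $X=WD_\mu^{1/2}$ into two matrices of small Frobenius norm. The optimal product of norms is $\|X\|_*$, and it is attained by a strategy with Gram matrix $(X^TX)^{1/2}$.

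We cannot afford to form this matrix. Instead we start from a suboptimal factorization $X=UV$ and apply Lemma 2 to both factors at a geometric sequence of scales.

**Lemma 3 (Decomposition).** Let $X=UV$ have $n$ columns and sweep cost $T$, with $\|U\|_F=\|V\|_F=1$. Let $0<\theta\le1/2$, $q=\lceil\log_2(n/\theta)\rceil$, and
$$L=\operatorname{tri}(V^TV),\qquad H=(L^TL+n^{-2}I)^{1/2}.$$
Then $X=ZL+B_1A_1$ for matrices $Z,B_1,A_1$ that can be applied in time $O(qT)$, and

1. $\|Z\|\le q/\theta$ and $\|L\|_*\le q$;
2. $\|B_1\|_F^2\le5q\theta$ and $\|A_1\|_F^2\le5q\theta$;
3. $A_1^TA_1\preceq O(q^2/\theta)\,H$.

By item 2, the piece $B_1A_1$ can be answered separately at small cost. By item 1, appending the rows of $\theta L$ to $ZL$ barely changes its nuclear norm. After they are appended, the Gram matrix is within a factor $O(q^2/\theta^4)$ of a multiple of $L^TL$, so sweeps precondition it. The next lemma turns such preconditioners into a strategy.

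**Lemma 4 (Fourth roots).** Let $\Lambda^{-1}I\preceq G\preceq\Lambda I$ with $\Lambda\ge2$, and let $0<\theta\le1/2$. Suppose that for every $z\ge0$ there is a matrix $C_z$ with $C_z\preceq G+zI\preceq\kappa C_z$, and that $G$ and $C_z^{-1}$ can be applied in time $T$. Then there are explicit procedures that apply, in time $\sqrt\kappa\,T\operatorname{polylog}(\Lambda/\theta)$, matrices $E_0,F_0$ with
$$E_0F_0=I,\qquad F_0^TF_0\approx_\theta G^{1/2},\qquad E_0E_0^T\approx_\theta G^{-1/2}.$$

The identity $E_0F_0=I$ is exact, so stopping the iterative solvers introduces no bias. Combining the two lemmas gives the central result. Item 3 of Lemma 3 is what makes its left inverse $E$ computable.

**Theorem 1 (Balanced factorization).** Let $X=UV\neq0$ have sweep cost $T$, and let $0<\xi\le1$. One can deterministically construct matrices $A,B,E$ with $BA=X$, $EA=I$, and
$$\max\{\|A\|_F^2,\ \|B\|_F^2,\ \|XE\|_F^2\}\le\|X\|_*+\xi\,\|U\|_F\|V\|_F .$$
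The matrices $A$ and $B$ can be constructed and applied in time $\tilde O(\xi^{-2}T)$, and $E$ in time $\tilde O(\xi^{-3}T)$.

## 6 The strategy selection algorithm

Privacy requires a bound on every column of the strategy. Algorithm 1 obtains one by repeatedly increasing the weight of records with large sensitivity. At the end, each record is divided among the rounds, with more of it sent to the rounds in which it was cheap to measure.

> **Algorithm 1: Reweight**
>
> **Input:** an oracle that maps a strictly positive distribution on the columns of $W$ to a factorization of $W$.
>
> 1. Let $\mu_1$ be uniform, and let $p=\lceil\eta^{-1}\ln 2n\rceil$.
> 2. For $s=1,\dots,p$:
>    - Obtain $W=B_sA_s$ from the oracle on $\mu_s$.
>    - For all $t$, compute estimates with $\|A_se_t\|^2\le f_s(t)\le e^\eta\|A_se_t\|^2$.
>    - Put $h_s(t)=f_s(t)+\eta\sum_{t'}\mu_s(t')f_s(t')$ and $\mu_{s+1}(t)\propto\mu_s(t)h_s(t)$.
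> 3. Let $S_s$ be the diagonal matrix with entries $h_s(t)^{-1}/\sum_{s'}h_{s'}(t)^{-1}$.
> 4. **Return** $B=p^{-1/2}[B_1,\dots,B_p]$ and $A=p^{1/2}[A_1S_1;\dots;A_pS_p]$.

The estimates come from multiplying $A_s^T$ by $O(\eta^{-2}\log(2np/\beta))$ fresh Gaussian vectors. By chi-squared concentration, all of them are valid with probability at least $1-\beta$.

**Lemma 5 (Reweighting).** Let $|\cdot|$ be either $\|\cdot\|_F$ or $\|\cdot\|_{\rm row}$. Suppose that on each input $\mu$ the oracle returns a factorization with $|B_\mu|^2\le c$ and $\|A_\mu D_\mu^{1/2}\|_F^2\le c$. The number $c$ need not be known. Then Algorithm 1 returns a factorization $W=BA$ with $|B|^2\le c$. If the estimates are valid, then also $\|A\|_{\rm col}^2\le e^{3\eta}c$.

*Proof.* Since $A_s\ne0$, every $h_s(t)$ is positive almost surely. We have $BA=W\sum_sS_s=W$ and $|B|^2\le\frac1p\sum_s|B_s|^2\le c$.

The normalizing constant of each update is at most $e^{2\eta}c$. Since $\mu_{p+1}(t)\le1$, it follows that $\prod_sh_s(t)\le n(e^{2\eta}c)^p$. Comparing harmonic and geometric means gives
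$$\|Ae_t\|^2\le p\sum_s(S_s)_{tt}^2\,h_s(t)=\frac{p}{\sum_sh_s(t)^{-1}}\le\Big(\prod_sh_s(t)\Big)^{1/p}\le e^{3\eta}c.\qquad\square$$

Theorem 1 supplies the oracle. For maximum variance we use Algorithm 1 twice, once for the records and once for the queries.

**Theorem 2 (Improving a factorization).** Let $W=B_0A_0$ have sweep cost $T$. Let $\alpha\ge1$ and $0<\eta,\beta<1$ be given.

**(a)** Suppose $\|B_0\|_F^2\|A_0\|_{\rm col}^2\le\alpha\,\gamma_F(W)^2$. In time $\tilde O(\alpha^{3/2}\eta^{-5}T)$ one can construct and apply matrices $A,E$ with $EA=I$ such that, with probability at least $1-\beta$,
$$\|A\|_{\rm col}\le1,\qquad\|WE\|_F^2\le(1+\eta)\,\gamma_F(W)^2.$$

**(b)** Suppose $\|B_0\|_{\rm row}^2\|A_0\|_{\rm col}^2\le\alpha\,\gamma_2(W)^2$. In time $\tilde O(\alpha\eta^{-6}T)$ one can construct and apply matrices $A,B$ with $BA=W$ such that, with probability at least $1-\beta$,
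$$\|A\|_{\rm col}\le1,\qquad\|B\|_{\rm row}^2\le(1+\eta)\,\gamma_2(W)^2.$$

## 7 Optimizing unions of Kronecker products

It remains to find a starting factorization. We follow HDMM's operator $\mathsf{OPT}_+$, which optimizes each factor of each term separately and stacks the results.

**Lemma 6 (Starting factorization).** Let $W$ be a union of $k$ Kronecker products. For either objective in Theorem 2, there is a factorization with $\alpha=2k$ and sweep cost $\tilde O((m+kn)r)$. Finding it costs $\tilde O(1)$ singular value decompositions of matrices the size of each factor.

**Example 2.** If the $k$ terms are identical, the optimal error is $k\,\gamma_F(W^{(1)})^2$. Answering the terms separately gives $k^2\gamma_F(W^{(1)})^2$. So the starting factorization can indeed lose a factor $k$.

**Theorem 3 (Near-optimal mechanism for every union).** Let $W$ be a union of $k$ Kronecker products, and let $0<\eta,\beta<1$. After the preprocessing of Lemma 6, the following $(\epsilon,\delta+\beta)$-differentially private mechanisms can be selected and run on a data vector $x$. The error bounds hold with probability at least $1-\beta$ over the selection.

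**(a)** In time $\tilde O(k^{5/2}\eta^{-5}nr)$, a mechanism outputs an unbiased estimate $\hat x$ of $x$ with
$$\mathbb E\|W\hat x-Wx\|^2\le(1+\eta)\,\sigma^2\gamma_F(W)^2 .$$

**(b)** In time $\tilde O(k\eta^{-6}(m+kn)r)$, a mechanism outputs unbiased answers to all $m$ queries, each with variance at most $(1+\eta)\,\sigma^2\gamma_2(W)^2$.

*Proof.* Part (b) follows from Lemma 6 and Theorem 2(b).

For part (a), first replace each factor by a matrix of full row rank with the same Gram matrix. This preserves $W^TW$, and hence both $\gamma_F(W)$ and $\|WE\|_F$. The new workload has at most $kn$ rows. Apply Lemma 6 and Theorem 2(a) to it, and output $\hat x=E(Ax+\sigma g)$. $\square$

The time in (a) does not depend on the number of queries. This matters for workloads such as products of all range queries, where $m$ is much larger than $n$.

## 8 A lower bound on the cost of selection

A union of Kronecker products may have a description much shorter than $n$. One might therefore hope to select a nearly optimal strategy in sublinear time. Under SETH, this is impossible for any routine that also reports the error of its strategy.

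**Theorem 4 (Selection needs nearly linear time).** Assume SETH, and fix $C\ge1$ and $c>0$. No algorithm running in time $O(n^{1-c})$ approximates $\gamma_F(W)^2$, or $\gamma_2(W)^2$, within a factor $C$. This holds even for workloads of $k=\operatorname{polylog}n$ conjunctive counting queries on three attributes, with descriptions of size $\tilde O(\sqrt n)$.

The same holds for randomized algorithms under the randomized form of SETH. These workloads have $r=3$, so for fixed $\eta$ the time in Theorem 3 is $\tilde O(n)$.

## 9 Related work

**Mechanisms for explicit workloads.** Yuan et al. [4] solve the Gaussian selection problem by a Newton-type method, and Denisov et al. [5] use a fixed-point iteration on weights of the records. Xiao et al. [24] treat per-query variance targets. All of these use dense linear algebra. The relation between factorization mechanisms and general private mechanisms is studied in [6, 7].

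**Mechanisms for implicit workloads.** The closest work is HDMM [1], from which we take the workload model and the starting factorization. ResidualPlanner [9] is optimal for marginals, and weighted Fourier factorizations [10] are optimal for circular product queries. QuerySmasher [11] splits a workload into orthogonal pieces and runs a dense solver on each. It provably dominates the previous two in total squared error. These three mechanisms avoid the data vector, so they reach schemas that ours cannot. Theorem 3 instead competes with the unrestricted optimum on every union.

**Fast nuclear norm algorithms.** Musco et al. [12] approximate the nuclear norm through shifted linear systems. Dereziński and Sidford [13] reach time $\tilde O(\operatorname{nnz}(X)+n^2)$ for fixed accuracy. Theorem 1 has a different guarantee, additive in the quality of a given factorization. It avoids the quadratic term and returns the factors.

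**Sources of the techniques.** The multiplicative update in Algorithm 1 is related to the iteration in [5]. Its telescoping analysis and its use of sketches follow the John ellipsoid algorithm of Cohen et al. [14]. Turning a crude approximation into a $1+\eta$ approximation is in the spirit of Sherman's maximum flow algorithm [15].

Lemma 2 is akin to classical weak-type estimates for triangular truncation [16] and to analytic cut-off arguments in harmonic analysis. The logarithmic bound on $\|L\|_*$ goes back to [17]. Triangular truncation also appears in analyses of Gauss–Seidel iteration [18]. The recursion in Lemma 1 is that of relaxed multiplication [23], and the quadrature in Lemma 4 is standard for fractional powers [19]. To our knowledge, the decomposition in Lemma 3 and its use as a preconditioner are new.

## 10 Discussion and conclusions

For Gaussian noise, Kronecker structure in the workload is enough to run a nearly optimal matrix mechanism. The strategy needs no Kronecker form of its own, since it can be stored as weights on the records together with a short program of sweeps.

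The results have limits. The hidden logarithmic factors are large, we have not analyzed rounding errors, and we report no experiments. The data vector must fit in memory. The maximum variance mechanism need not give consistent answers, and Laplace noise is not covered. We also leave open whether, for fixed $k$ and $\eta$, a strategy can be selected in time polynomial in the size of the factors. Theorem 4 uses a growing $k$.

## References

[1] R. McKenna, G. Miklau, M. Hay, A. Machanavajjhala. HDMM: Optimizing error of high-dimensional statistical queries under differential privacy. arXiv:2106.12118.

[2] C. Li, G. Miklau, M. Hay, A. McGregor, V. Rastogi. The matrix mechanism: optimizing linear counting queries under differential privacy. *VLDB Journal*, 2015.

[3] C. Li, G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. *ICDT*, 2013.

[4] G. Yuan, Y. Yang, Z. Zhang, Z. Hao. Convex optimization for linear query processing under approximate differential privacy. *KDD*, 2016.

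[5] S. Denisov, H. B. McMahan, K. Rush, A. Smith, A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. *NeurIPS*, 2022.

[6] A. Edmonds, A. Nikolov, J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

[7] A. Nikolov, H. Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. *ITCS*, 2024.

[8] T. Lee, A. Shraibman, R. Špalek. A direct product theorem for discrepancy. *CCC*, 2008.

[9] Y. Xiao, G. He, D. Zhang, D. Kifer. An optimal and scalable matrix mechanism for noisy marginals under convex loss functions. *NeurIPS*, 2023.

[10] C. J. Lebeda, A. Nikolov, H. Tang. Weighted Fourier factorizations: optimal Gaussian noise for differentially private marginal and product queries. arXiv:2512.21499.

[11] G. He, Y. Xiao, J. Bai, X. Gu, Z. Ding, W. Yin, D. Kifer. Accurate and scalable matrix mechanisms via divide and conquer. arXiv:2604.00868.

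[12] C. Musco, P. Netrapalli, A. Sidford, S. Ubaru, D. P. Woodruff. Spectrum approximation beyond fast matrix multiplication: algorithms and hardness. arXiv:1704.04163.

[13] M. Dereziński, A. Sidford. Approaching optimality for solving dense linear systems with low-rank structure. arXiv:2507.11724.

[14] M. B. Cohen, B. Cousins, Y. T. Lee, X. Yang. A near-optimal algorithm for approximating the John ellipsoid. *COLT*, 2019.

[15] J. Sherman. Nearly maximum flows in nearly linear time. *FOCS*, 2013.

[16] I. Gohberg, M. Krein. *Theory and Applications of Volterra Operators in Hilbert Space*. AMS, 1970.

[17] S. Kwapień, A. Pełczyński. The main triangle projection in matrix spaces and its applications. *Studia Mathematica*, 1970.

[18] P. Oswald, W. Zhou. Random reordering in SOR-type methods. *Numerische Mathematik*, 2017.

[19] A. Bonito, J. Pasciak. Numerical approximation of fractional powers of elliptic operators. *Mathematics of Computation*, 2015.

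[20] Y. Saad. *Iterative Methods for Sparse Linear Systems*, 2nd ed. SIAM, 2003.

[21] L. Chen. On the hardness of approximate and exact (bichromatic) maximum inner product. arXiv:1802.02325.

[22] B. Balle, Y.-X. Wang. Improving the Gaussian mechanism for differential privacy. *ICML*, 2018.

[23] J. van der Hoeven. Relax, but don't be too lazy. *Journal of Symbolic Computation*, 2002.

[24] Y. Xiao, Z. Ding, Y. Wang, D. Zhang, D. Kifer. Optimizing fitness-for-use of differentially private linear queries. *PVLDB*, 2021.

## Appendix A. Disjunctive queries

A product of disjunctive queries has the form $J-M$, where $J$ is the all-ones matrix and $M$ is a Kronecker product of $0/1$ matrices [1]. Theorem 2 also covers unions that contain weighted terms of this kind, provided none of their queries is identically false.

Let $|\cdot|$ and $\gamma$ refer to either objective. Every row of $J-M$ contains a one, so $\gamma(J-M)\ge|\mathbf 1|\ge\gamma(J)$, where $\mathbf 1$ is the all-ones column. By Proposition 1, $\gamma$ is a norm, and hence $\gamma(M)\le2\gamma(J-M)$.

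Take $M=BA$ with $\|A\|_{\rm col}\le1$ and $|B|^2\le2\gamma(M)^2$, as in the proof of Lemma 6. Then
$$J-M=[\mathbf 1,-B]\,[\mathbf 1^T;A].$$
The left factor has squared norm at most $9\gamma(J-M)^2$, and the right factor has squared column norms at most $2$. Stacking the terms gives $\alpha=18k$. The Gram matrices are still built from $O(k)$ Kronecker products, so the sweep cost is $\tilde O((m+kn)r)$.

## Appendix B. Missing proofs

We use preconditioned Chebyshev iteration in the following standard form [20]. Suppose $0\prec C\preceq K\preceq\kappa C$ and $0<\zeta\le1/2$. There is an explicit polynomial $\pi$ of degree $O(\sqrt\kappa\log(1/\zeta))$, depending only on $\kappa$ and $\zeta$, such that $\pi(C^{-1}K)C^{-1}\approx_\zeta K^{-1}$. This approximation is a fixed symmetric matrix.

### Proof of Lemma 1

Let $J=J_1\times\dots\times J_d$ be a product set. The principal submatrix $K[J,J]$ is a sum of $k$ Kronecker products. To apply one of them, go through the attributes in turn. Along attribute $i$, multiply each fibre by $A_i^{(j)}[\,\cdot\,,J_i]$ and then by its transpose. This costs $O(|J|r_i)$. So $K[J,J]$ can be applied in time $O(k|J|r)$.

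We solve the system on $J$ recursively, starting from the whole domain. If $J$ is a singleton, divide by the diagonal entry. Otherwise halve the first $J_i$ that is not a singleton. This splits $J$ into product sets $J'$ and $J''$, with all of $J'$ preceding all of $J''$. Solve on $J'$ to obtain $z'$, subtract $K[J'',J']z'$ from the right-hand side, and solve on $J''$.

The subtracted vector is read off from one product with $K[J,J]$. Each level of the recursion therefore costs $O(knr)$, and the depth is at most $\sum_i\lceil\log_2n_i\rceil\le2\log_2n$. The same recursion multiplies by $\operatorname{tri}(K)$. Reversing the order handles the transposes. $\square$

### Proof of Lemma 3

Let $L'=\operatorname{tri}(UU^T)$. Put $b_0=0$ and $b_\ell=4^\ell$ for $\ell\ge1$, and define
$$Q_\ell=(I+b_\ell L)^{-1},\qquad P_\ell=(I+\theta^2b_\ell L')^{-1},\qquad X_\ell=P_\ell XQ_\ell .$$
Apply Lemma 2 to $(V,L)$ and to $(U^T,L'^T)$. It shows that $P_\ell$ and $Q_\ell$ are contractions and that
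$$\|VQ_\ell\|\le2^{-\ell},\qquad\|P_\ell U\|\le2^{-\ell}/\theta,\qquad\|I-P_\ell\|_F\le\theta2^\ell .\tag{2}$$
These bounds also hold for $\ell=0$, where $P_0$ and $Q_0$ are identities. Consequently
$$\|X_\ell\|\le4^{-\ell}/\theta,\qquad\|X_\ell\|_F\le\|U\|_F\|VQ_\ell\|\le2^{-\ell}.\tag{3}$$

Let $c_\ell=1-b_{\ell-1}/b_\ell\in(0,1]$. The resolvent identity gives
$$P_{\ell-1}-P_\ell=c_\ell(I-P_\ell)P_{\ell-1},\qquad Q_{\ell-1}-Q_\ell=c_\ell4^\ell Q_\ell Q_{\ell-1}L .$$
Therefore
$$X_{\ell-1}-X_\ell=c_\ell(I-P_\ell)X_{\ell-1}+c_\ell4^\ell X_\ell Q_{\ell-1}L .$$
Sum over $\ell=1,\dots,q$ and use $X_0=X$. We obtain $X=ZL+B_1A_1$ with
$$Z=\sum_{\ell=1}^qc_\ell4^\ell X_\ell Q_{\ell-1},$$
$$B_1=\Big[\big(\theta^{-1/2}2^{-\ell}c_\ell(I-P_\ell)\big)_{\ell=1}^q,\ \theta^{1/2}P_qU\Big],\qquad A_1=\Big[\big(\theta^{1/2}2^\ell X_{\ell-1}\big)_{\ell=1}^q;\ \theta^{-1/2}VQ_q\Big].$$
Each summand and each block can be applied in time $O(T)$.

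*Item 1.* By (3), each summand of $Z$ has norm at most $1/\theta$.

The diagonal part of $L$ has nuclear norm $1/2$. Repeatedly halving the index set partitions the strictly lower part of $L$ into blocks $V_{J''}^TV_{J'}$. Here $V_J$ consists of the columns of $V$ in $J$, and $J',J''$ are the two halves of an interval. Such a block has nuclear norm at most $(\|V_{J'}\|_F^2+\|V_{J''}\|_F^2)/2$. Each level of halving thus contributes at most $1/2$, and
$$\|L\|_*\le(1+\lceil\log_2n\rceil)/2\le q.$$

*Item 2.* By (2), each of the $q+1$ blocks of $B_1$ has squared Frobenius norm at most $\theta$. By (3), each of the first $q$ blocks of $A_1$ has squared Frobenius norm at most $4\theta$. For the last block of $A_1$, the bound is $n4^{-q}/\theta\le\theta$.

*Item 3.* Write $M_\ell=VQ_\ell$. By (2), $\|2^\ell P_{\ell-1}U\|\le2/\theta$. Hence
$$A_1^TA_1\preceq\frac4\theta\sum_{\ell=0}^qM_\ell^TM_\ell ,$$
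and it suffices to prove $M_\ell^TM_\ell\preceq O(q)H$.

For $\tau>0$ we have
$$L^TL+\tau^2I\ \preceq\ (L+\tau I)^T(L+\tau I)\ \preceq\ 2(L^TL+\tau^2I).\tag{4}$$
The first inequality holds because $L+L^T\succeq0$. The second holds because $(L-\tau I)^T(L-\tau I)\succeq0$.

The contraction $Q_\ell$ commutes with $L$. So Lemma 2 with $a=1/\tau$ gives
$$\|M_\ell(L+\tau I)^{-1}\|\le\|V(L+\tau I)^{-1}\|\le\tau^{-1/2}.$$
Take $\tau^2=n^{-2}+u^2$. Using (4) and $\|M_\ell\|\le1$, we get
$$\|M_\ell(H^2+u^2I)^{-1}M_\ell^T\|\le\min\{2(n^{-2}+u^2)^{-1/2},\ u^{-2}\}.$$
Finally, $H^{-1}=\frac2\pi\int_0^\infty(H^2+u^2I)^{-1}du$. Splitting this integral at $u=1$ gives $\|M_\ell H^{-1}M_\ell^T\|=O(\log 2n)=O(q)$, which is equivalent to the claim. $\square$

### Proof of Lemma 4

Let $\zeta>0$ be small, to be fixed below. Put $\phi(u)=e^{3u/4}/(1+e^u)$. Its Fourier transform at $\omega$ is $\pi/\sin(\pi(3/4-i\omega))$. This equals $\pi\sqrt2$ at $\omega=0$, and elsewhere has modulus at most $\pi/\sinh(\pi|\omega|)$. For $0<h\le1$, Poisson summation gives
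$$h\sum_{j\in\mathbb Z}\phi(jh-v)=\pi\sqrt2+O(e^{-2\pi^2/h}),$$
uniformly in $v$.

Take $v=\ln\lambda$ with $\lambda\in[\Lambda^{-1},\Lambda]$, and take $h=\Theta(1/\log(1/\zeta))$. Since $\phi(u)\le e^{-|u|/4}$, the sum may be truncated to $|jh|=O(\log(\Lambda/\zeta))$. We obtain a sum with $O(\log^2(\Lambda/\zeta))$ terms,
$$\frac h{\pi\sqrt2}\sum_j\frac{e^{3jh/4}}{\lambda+e^{jh}},$$
that lies within a factor $1\pm\zeta$ of $\lambda^{-1/4}$.

Substitute $G$ for $\lambda$. Replace each resolvent $(G+e^{jh}I)^{-1}$ by its Chebyshev approximation of accuracy $\zeta$. The weights are positive, so the result is a symmetric matrix $S\approx_{3\zeta}G^{-1/4}$. Define
$$E_0=[\,S,\ \zeta^{-1/2}(I-S^4G)\,],\qquad F_0=[\,S^3G;\ \zeta^{1/2}I\,].$$
Then $E_0F_0=I$ exactly.

We have $\|S-G^{-1/4}\|\le3\zeta\Lambda$. Replacing the factors $S$ by $G^{-1/4}$ one at a time shows that each of
$$\|I-S^4G\|,\qquad\|S^2-G^{-1/2}\|,\qquad\|GS^6G-G^{1/2}\|$$
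is at most $\zeta\Lambda^{O(1)}$. So $E_0E_0^T$ and $F_0^TF_0$ are within $\zeta\Lambda^{O(1)}$ of $G^{-1/2}$ and $G^{1/2}$ in operator norm. The eigenvalues of $G^{\pm1/2}$ are at least $\Lambda^{-1/2}$. It therefore suffices to take $\zeta=\theta\Lambda^{-c}$ for a large absolute constant $c$. $\square$

### Proof of Theorem 1

The norms $\|U\|_F$ and $\|V\|_F$ can be computed from the diagonals of the Gram matrices. By scaling, assume both equal $1$. Then $\|X\|_F\le\|X\|_*\le1$. Choose $\theta=\Theta(\xi/\log(2n/\xi))$ so that $18q\theta\le\xi$, and apply Lemma 3.

Let
$$G=(ZL)^T(ZL)+\theta^2H^2 .$$
This is the Gram matrix of $[ZL;\ \theta L;\ (\theta/n)I]$. Since $\|ZL\|_*\le\|X\|_*+5q\theta$, we have
$$\operatorname{tr}G^{1/2}\le\|ZL\|_*+\theta\|L\|_*+\theta\le\|X\|_*+7q\theta .\tag{5}$$

*Preconditioning.* The eigenvalues of $G$ lie between $\theta^2/n^2$ and $(n/\theta)^{O(1)}$. Given $z\ge0$, put $\tau^2=n^{-2}+z/\theta^2$. Then
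$$\theta^2(L^TL+\tau^2I)\ \preceq\ G+zI\ \preceq\ (1+q^2/\theta^4)\,\theta^2(L^TL+\tau^2I).$$
By (4), the matrix $C_z=\frac{\theta^2}2(L+\tau I)^T(L+\tau I)$ satisfies the hypothesis of Lemma 4 with $\kappa=2(1+q^2/\theta^4)$. Applying $C_z^{-1}$ takes two sweeps, and applying $G$ takes time $O(qT)$. Lemma 4 yields $E_0$ and $F_0$, which can be applied in time $\tilde O(\theta^{-2}T)$.

*The factorization.* Set
$$A=[F_0;A_1],\qquad B=[ZLE_0,\ B_1].$$
Then $BA=ZL+B_1A_1=X$. Moreover $\|F_0\|_F^2\le(1+\theta)\operatorname{tr}G^{1/2}$, and
$$\|ZLE_0\|_F^2\le(1+\theta)\operatorname{tr}\big((ZL)^T(ZL)G^{-1/2}\big)\le(1+\theta)\operatorname{tr}G^{1/2}.$$
By (5) and item 2 of Lemma 3, both $\|A\|_F^2$ and $\|B\|_F^2$ are at most
$$(1+\theta)(\|X\|_*+7q\theta)+5q\theta\le\|X\|_*+17q\theta .$$

*The left inverse.* The square root is operator monotone, so $G^{1/2}\succeq\theta H$. Item 3 of Lemma 3 then gives
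$$\tfrac12G^{1/2}\preceq A^TA\preceq O(q^2/\theta^2)\,G^{1/2}.$$
The matrix $(E_0E_0^T)^{-1}$ is within a factor $2$ of $G^{1/2}$, and we can apply its inverse. Use a constant multiple of it to precondition $A^TA$. After $O(q\theta^{-1}\log(1/\zeta))$ Chebyshev steps, we obtain $R\approx_\zeta(A^TA)^{-1}$. Put
$$E=RA^T+(I-RA^TA)\,[E_0,0].$$
Since $[E_0,0]A=I$, we have $EA=I$.

The norms of $A$, $E_0$ and $(A^TA)^{-1}$ are at most $(n/\theta)^{O(1)}$. Hence $\|E-A^+\|\le\zeta(n/\theta)^{O(1)}$. Also $\|XA^+\|_F=\|BAA^+\|_F\le\|B\|_F$. Taking $\zeta=(\theta/n)^c$ for a large absolute constant $c$ gives
$$\|XE\|_F^2\le\|B\|_F^2+\theta\le\|X\|_*+\xi.$$
The time to apply $E$ is $\tilde O(\theta^{-3}T)$. $\square$

### Proof of Theorem 2

We prove the bounds with $e^{O(\eta)}$ in place of $1+\eta$. Dividing $\eta$ by a constant then gives the statement. Let $\xi=\eta/\sqrt\alpha$, and divide the failure probability evenly among all uses of Gaussian sketches.

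**(a)** Given $\mu$, apply Theorem 1 to $U=B_0$ and $V=A_0D_\mu^{1/2}$, obtaining $A'$ and $E'$. Here $\|U\|_F\|V\|_F\le\sqrt\alpha\,\gamma_F(W)$. Also $\|UV\|_*\le\gamma_F(W)$ by Proposition 1. Put
$$A_\mu=A'D_\mu^{-1/2},\qquad E_\mu=D_\mu^{1/2}E',\qquad B_\mu=WE_\mu .$$
Then $E_\mu A_\mu=I$, and $W=B_\mu A_\mu$ is an oracle for Lemma 5 with $c=(1+\eta)\gamma_F(W)$.

Run Algorithm 1, and let $E=p^{-1/2}[E_{\mu_1},\dots,E_{\mu_p}]$. Then $EA=\sum_sS_s=I$ and $B=WE$. So
$$\|WE\|_F^2\,\|A\|_{\rm col}^2\le e^{5\eta}\gamma_F(W)^2 .$$
One more sketch gives a number $\Delta$ with $\|A\|_{\rm col}^2\le\Delta^2\le e^\eta\|A\|_{\rm col}^2$. Return $A/\Delta$ and $\Delta E$.

Each $A_\mu$ is applied in time $\tilde O(\alpha\eta^{-2}T)$. There are $\tilde O(1/\eta)$ rounds, with $\tilde O(\eta^{-2})$ sketch vectors for each. So selection takes time $\tilde O(\alpha\eta^{-5}T)$. Applying $E$ takes time $\tilde O(\alpha^{3/2}\eta^{-4}T)$.

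**(b)** Fix a strictly positive distribution $\nu$ on the rows. For each $\mu$, apply Theorem 1 to $U=D_\nu^{1/2}B_0$ and $V=A_0D_\mu^{1/2}$, this time using its matrices $A$ and $B$. We have $\|U\|_F\|V\|_F\le\sqrt\alpha\,\gamma_2(W)$ and $\|UV\|_*\le\gamma_2(W)$. This gives an oracle for $D_\nu^{1/2}W$ with $c=(1+\eta)\gamma_2(W)$.

Lemma 5, with the Frobenius norm, produces a factorization $W=B_\nu A_\nu$ with
$$\|D_\nu^{1/2}B_\nu\|_F^2\le c,\qquad\|A_\nu\|_{\rm col}^2\le e^{3\eta}c .$$
It is found in time $\tilde O(\alpha\eta^{-5}T)$ and applied in time $\tilde O(\alpha\eta^{-3}T)$.

Now $W^T=A_\nu^TB_\nu^T$ is an oracle for $W^T$, with the norm $\|\cdot\|_{\rm row}$ and the constant $e^{3\eta}c$. A second use of Lemma 5 gives $W=BA$ with $\|A\|_{\rm col}^2\le e^{3\eta}c$ and $\|B\|_{\rm row}^2\le e^{6\eta}c$. Normalize as in (a). The outer loop multiplies the time by $\tilde O(1/\eta)$. $\square$

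### Proof of Lemma 6

Let $|\cdot|$ and $\gamma$ refer to the chosen objective. For each factor, follow the proof of Theorem 2 with accuracy $\Theta(1/d)$ and with exactly computed norms. In place of Theorem 1, use the singular value decomposition $X=(O_1\Sigma^{1/2})(\Sigma^{1/2}O_2^T)$, whose two factors have squared Frobenius norm $\|X\|_*$. Since $d\le\log_2n$, this takes $\tilde O(1)$ decompositions. It yields
$$W_i^{(j)}=B_i^{(j)}A_i^{(j)},\qquad\|A_i^{(j)}\|_{\rm col}\le1,\qquad|B_i^{(j)}|^2\le2^{1/d}\gamma(W_i^{(j)})^2 .$$

The matrix $B_i^{(j)}$ has the same column space as $W_i^{(j)}$. Restricting the inner space to the row space of $B_i^{(j)}$ reduces the inner dimension to $\operatorname{rank}W_i^{(j)}$, without increasing either norm.

Let $A_0$ be the stack of the matrices $\bigotimes_iA_i^{(j)}$. Let $B_0$ be block diagonal, with blocks $B^{(j)}=\bigotimes_iB_i^{(j)}$. The three norms involved are multiplicative under Kronecker products. So $\|A_0\|_{\rm col}^2\le k$, and $|B^{(j)}|^2\le2\gamma(W^{(j)})^2$ by (1).

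Restricting an optimal factorization of $W$ to the rows of each term shows that
$$\sum_j\gamma_F(W^{(j)})^2\le\gamma_F(W)^2,\qquad\max_j\gamma_2(W^{(j)})\le\gamma_2(W).$$
For either objective, it follows that $|B_0|^2\le2\gamma(W)^2$. Hence $\alpha=2k$.

Lemma 1 applies to $A_0^TA_0$. It also applies to each diagonal block of $B_0B_0^T$, since its proof allows attributes of size one. The matrices $A_0$ and $B_0$ are applied one attribute at a time, in time $O(knr)$ and $O(mr)$ respectively. The diagonals of the Gram matrices are computed within the same bounds. $\square$

### Proof of Theorem 4

We use the following case of [21, Theorem 1.5]. Given two sets of $N$ vectors in $\{0,1\}^{\lceil\log^2N\rceil}$, let $\tau$ be the largest inner product between a vector $a$ of the first set and a vector $b$ of the second. Under SETH, no algorithm approximates $\tau$ within a constant factor in time $N^{2-\Omega(1)}$. The case $\tau=0$ can be recognized in linear time, so assume $\tau\ge1$.

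*The workload.* Pad the vectors to a prime length $p=O(\log^2N)$, and index their coordinates by $\mathbb F_p$. There is one query for each triple $(j,u,v)\in\mathbb F_p^3$. Give these queries distinct nonzero labels $c_{juv}\in\mathbb F_2^e$, where $2^e\le2p^3$.

A record has three attributes: $(a,s,t)$, $(b,s',t')$ and $h$. Here $a$ and $b$ range over the two sets, $s,t,s',t'\in\mathbb F_p$, and $h\in\mathbb F_2^e$. Query $(j,u,v)$ is the conjunction
$$[\,a_{j+s}=1,\ v=su+t\,]\ \wedge\ [\,b_{j+s'}=1,\ v=s'u+t'\,]\ \wedge\ [\,\langle c_{juv},h\rangle=0\,].$$
The domain has size $n=N^2\operatorname{polylog}N$, and the factors can be written down in time $\tilde O(N)$.

*Upper bound.* If $(s,t)=(s',t')$, a record satisfies at most $p\tau$ queries. Otherwise the two lines share at most one point $(u,v)$, and the record satisfies at most $p$ queries. The factorization $W=I\cdot W$ gives $\gamma_2(W)^2\le p\tau$.

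*Lower bound.* Fix a pair $a,b$ attaining $\tau$. Let $\mu$ be uniform on the records with this pair and with $(s,t)=(s',t')$. Under $\mu$, the first two conditions of any query hold together with probability $\rho=\tau/p^2$, independently of $h$.

Define a matrix $Y$ of the same shape as $W$. In row $(j,u,v)$, its entry at a record $w$ is $\sqrt{\mu(w)/\rho}\,(-1)^{\langle c_{juv},h\rangle}$ if $w$ satisfies the first two conditions, and zero otherwise. The labels are distinct, so the rows of $Y$ are orthonormal. Each row has inner product $\sqrt\rho/2$ with the corresponding row of $WD_\mu^{1/2}$. By Proposition 1,
$$\gamma_F(W)\ge\|WD_\mu^{1/2}\|_*\ge p^3\sqrt\rho/2.$$

Combining the two bounds with $\gamma_F(W)^2\le p^3\gamma_2(W)^2$ gives
$$p^4\tau/4\ \le\ \gamma_F(W)^2\ \le\ p^3\gamma_2(W)^2\ \le\ p^4\tau .$$
A $C$-approximation of either error in time $O(n^{1-c})$ would thus give a $4C$-approximation of $\tau$ in time $N^{2-\Omega(1)}$, contradicting SETH. $\square$
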